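\documentclass[10pt,oneside]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pen}{pen}

\begin{document}

\title[Proportionality and winning voter blocs]{Proportionality is incompatible with independence of winning voter blocs for large committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independence of winning voter blocs (IWVB) requires that discarding ballots which rank only certain winners should not unseat the other winners. Graham-Squire, Jones, and McCune conjectured that proportionality for solid coalitions (PSC) is incompatible with IWVB, and also with its counterpart for losing blocs (ILVB). The ILVB half has since been refuted. We prove the IWVB half. If there are at least two more candidates than seats, no voting method satisfies IWVB together with Droop PSC for 67 or more seats, or with Hare PSC for 153 or more seats. The failure is unbounded: given enough seats and enough losing candidates, an IWVB method which elects everyone with a quota of first-place votes must sometimes give no seat to a solid coalition of arbitrarily many quotas. In contrast, for proportional methods IWVB is the conjunction of two weaker criteria, and each of these is compatible with Droop PSC and ILVB for every number of seats. So is IWVB itself when there are at most two seats or at most one loser.
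\end{abstract}

\maketitle

\section{Introduction}

This article asks whether a proportional ranked-choice voting method can protect a winner against the abstention of voters who support only other winners. Suppose that $A$, $B$, and $D$ win a three-seat election, and imagine that some voters who ranked only $A$ and $B$ had stayed home. It would be unsurprising if $A$ or $B$ then lost. Candidate $D$, however, has lost no support and can reasonably expect to remain on the committee. Graham-Squire, Jones, and McCune \cite{GJM} call this requirement \emph{independence of winning voter blocs} (IWVB). They also define a weaker criterion, IWVB$^*$, which protects $D$ only when $A$ and $B$ keep their seats, and \emph{independence of losing voter blocs} (ILVB), which says that discarding ballots that rank no winner has no effect.

The standard proportionality criterion for ranked ballots is Dummett's proportionality for solid coalitions (PSC) \cite{D84}. It is shown in \cite{GJM} that Scottish STV, Meek STV, and the expanding approvals rule fail all three bloc criteria. The Chamberlin-Courant rule satisfies ILVB and IWVB$^*$ but not PSC, and scoring rules lose the bloc criteria when they are constrained to respect PSC. On this evidence the authors conjectured that no method satisfies PSC together with either ILVB or IWVB. Aziz, Lederer, Peters, Peters, and Ritossa \cite[Theorem 6.2]{ALPPR} refuted the ILVB half: their Solid Coalition Refinement rule satisfies PSC and ILVB, and it is also committee monotone. That rule has since been extended to elections with feasibility constraints \cite{KPS}. To our knowledge the IWVB half has remained open, and no method has been shown to satisfy both PSC and IWVB$^*$.

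We prove the IWVB half of the conjecture. With $k$ seats and $m\ge k+2$ candidates, IWVB is incompatible with Droop PSC if $k\ge 67$ and with the weaker Hare PSC if $k\ge153$, even when ballots rank at most two candidates (Theorem \ref{thm:main}). We then show that the conflict is unbounded. For every $\alpha$, if $k$ and $m-k$ are large enough, an IWVB method which elects every candidate with a Hare quota of first-place votes must sometimes shut out a solid coalition of $\alpha$ Hare quotas (Theorem \ref{thm:unbounded}).

We also identify what can be saved. For proportional methods, IWVB is equivalent to the conjunction of IWVB$^*$ and the special case IWVB$_1$ in which the discarded ballots are bullet votes for one winner. For all $k$ and $m$ we give one method satisfying Droop PSC, ILVB, IWVB$_1$, and committee monotonicity, and another satisfying Droop PSC, ILVB, and IWVB$^*$. The first adds IWVB$_1$ to the criteria combined in \cite{ALPPR} for truncated ballots. The second adds PSC to the two criteria established for Chamberlin-Courant in \cite{GJM}. Full IWVB is compatible with Droop PSC and ILVB when $k\le2$ or $m\le k+1$. We do not determine the least number of seats at which the incompatibility begins.

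Several of our tools come from elsewhere. The proof of Theorem \ref{thm:unbounded} borrows two ideas from distributed computing, the Ramsey reduction to order-invariant algorithms \cite{NS} and round elimination \cite{BFH}. Our methods compare coalitions by D'Hondt quotients, as in \cite{ALPPR,BBMP}. One of them refines the minimization of the ``PSC value'' of Bardal, Brill, McCune, and Peters \cite{BBMP}. Another uses the network of ballot prefixes with which Halpern, Liu, Micha, Ng, and Suksompong \cite{HLMNS} compress a profile into $k$ rankings.

Section \ref{prelim} contains the definitions. Section \ref{worst} proves the two impossibility theorems, Section \ref{positive} proves the positive results, and Section \ref{conclusion} lists what remains open.

\section{Preliminaries}\label{prelim}

Let $C=\{c_1,\dots,c_m\}$ be the set of candidates and let $1\le k\le m$. A \emph{ballot} is a strict ranking of a nonempty subset of $C$, and a \emph{bullet vote} ranks one candidate. A \emph{profile} $P$ is a finite multiset of ballots, and $V$ is its number of ballots. A \emph{voting method} assigns to each profile a single committee $W(P,k)$ of size $k$. We write $W(P)$, or just $W$, when no confusion can arise. Our impossibility theorems hold for each fixed $m$ and $k$ in the stated ranges, and assume nothing about how ties are broken.

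\subsection{Proportionality Criteria}

For a nonempty set $X\subseteq C$, let $n(X)$ be the number of ballots that begin with the members of $X$, in any order. These voters form the \emph{solid coalition} for $X$. We write $f(c)=n(\{c\})$ for the number of first-place votes of $c$.

\begin{definition}
Given a quota $q$, a method satisfies \textbf{$q$-PSC} if in every nonempty profile, for every $X$ and every positive integer $j$,
\[ n(X)\ge jq \quad\text{implies}\quad |W\cap X|\ge\min(j,|X|).\]
\textbf{Hare PSC} is the case $q=V/k$. \textbf{Droop PSC} requires the same conclusion whenever $n(X)>jV/(k+1)$. The \textbf{first-place criterion} requires only that in every nonempty profile each candidate with $f(c)\ge V/k$ wins.
\end{definition}

For the quotas $q\in(\frac V{k+1},\frac Vk]$ considered in \cite{GJM}, Droop PSC implies $q$-PSC, which implies Hare PSC, which implies the first-place criterion. The last of these is called the solid coalitions property in \cite{EFSS}. For $j=1$, Droop PSC is the same as $q$-PSC with $q=\lfloor V/(k+1)\rfloor+1$. Note that $W$ violates Droop PSC exactly when some set $X$ satisfies
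\begin{equation}\label{eq:violation}
X\not\subseteq W\qquad\text{and}\qquad \frac{n(X)}{|W\cap X|+1}>\frac V{k+1}.
\end{equation}

\subsection{Three Voting Methods}\label{methods}

A \emph{quotient} is a number $a/j$ with integers $a\ge0$ and $1\le j\le m$. To give larger quotients absolute priority over smaller ones, we use the weight $\varphi(t)=4^{m\cdot m!\cdot t}$. It is a positive integer at every quotient, and
\begin{equation}\label{eq:gap}
\varphi(t')\le 4^{-m}\varphi(t)\qquad\text{for all quotients } t'<t.
\end{equation}

\textbf{Delegate Rule}. A \emph{delegation} is a list of $k$ complete rankings of $C$ with distinct first choices. These first choices form its committee. If $y(X)$ of the rankings begin with the set $X$, the value of the delegation is
\[\val_P(y)=\sum_{\emptyset\ne X\subseteq C}\ \sum_{j=1}^{y(X)}\varphi\Big(\frac{n(X)}{j}\Big)+\sum_{i=1}^m2^{-i}y(\{c_i\}).\]
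The rule elects the committee of a delegation of greatest value. The last sum breaks ties: delegations with different committees have values with different fractional parts.\\

\textbf{Penalty Rule}. The penalty of a committee $W$ is
\[\pen_P(W)=\sum_{X\not\subseteq W}\varphi\Big(\frac{n(X)}{|W\cap X|+1}\Big).\]
The rule elects the committee of least penalty, with ties broken by a fixed order on committees. In particular it minimizes the largest quotient in the sum, which up to scaling is the PSC value of \cite{BBMP}.\\

\textbf{Average Support Rule}. Candidate $c$ has score $\max_{X\ni c}n(X)/|X|$. The $k$ candidates with the highest scores win, with ties broken by a fixed order on candidates.

\begin{example}
Let $k=2$, and take 4 ballots $c_1>c_2$, 3 ballots $c_2>c_1$, 5 bullet votes for $c_3$, and 6 bullet votes for $c_4$. Since $n(\{c_1,c_2\})=7>18/3$, Droop PSC requires a seat for $c_1$ or $c_2$. A best delegation has one ranking beginning $c_1>c_2$ and one beginning with $c_4$, and collects the quotients 7, 6, and 4. The delegate rule therefore elects $\{c_1,c_4\}$, and so does the penalty rule. The average support rule elects $\{c_3,c_4\}$, so it does not satisfy Droop PSC in general.
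\end{example}

\subsection{Voter Bloc Criteria}

The criteria ILVB, IWVB, and IWVB$^*$ below are those of \cite{GJM}.

\begin{definition}
Let $P'$ be obtained from $P$ by removing some ballots which rank only members of a set $S\subseteq C$. Each of the following is required for all such $P$, $P'$, and $S$.
\begin{itemize}
\item \textbf{ILVB}: if $S\cap W(P)=\emptyset$, then $W(P')=W(P)$.
\item \textbf{IWVB}: if $S\subsetneq W(P)$, then $W(P)\setminus S\subseteq W(P')$.
\item \textbf{IWVB$^*$}: if $S\subsetneq W(P)$ and $S\subseteq W(P')$, then $W(P')=W(P)$.
\item \textbf{IWVB$_1$}: IWVB holds when $|S|=1$.
\end{itemize}
A method is \textbf{committee monotone} if $W(P,k)\subseteq W(P,k+1)$ for all $P$ and all $k<m$.
\end{definition}

The worst-case IWVB examples of \cite{GJM} all remove bullet votes for one candidate, so they concern IWVB$_1$. Together, the two weak criteria recover the strong one.

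\begin{prop}\label{prop:split}
A method satisfying the first-place criterion satisfies IWVB if and only if it satisfies both IWVB$^*$ and IWVB$_1$.
\end{prop}

\begin{proof}
IWVB clearly implies the other two. For the converse, let $S\subsetneq W(P)$, where $P$ has $V>0$ ballots, and let $P'$ be as in the definition. Add $V$ bullet votes for each member of $S$ to $P$ and to $P'$, obtaining $Q$ and $Q'$. These profiles have at most $kV$ ballots, so all of $S$ wins in both. Applying IWVB$^*$ twice gives $W(P)=W(Q)=W(Q')$.

Now pass from $Q'$ to $P'$ by removing the added votes, one candidate at a time. Each member of $S$ is a winner when its turn comes, by the first-place criterion. By IWVB$_1$, the candidates in $W(P)\setminus S$ survive every step.
\end{proof}

\section{Worst Case Analyses for Arbitrary Methods}\label{worst}

Throughout this section we fix $m$, $k$, and a method satisfying IWVB and the first-place criterion. We first show that such a method has to make certain decisions without looking at part of the profile. Call $Q$ an \emph{$S$-variant} of $P$ if the two profiles differ only in ballots which rank only members of $S$.

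\begin{lem}\label{lem:hidden}
Let $P$ be a nonempty profile and let $|S|<k$. There is a unique set $G(P,S)\subseteq C\setminus S$ of size $k-|S|$ whose members win in every $S$-variant of $P$. If $S'\subseteq S$, then $G(P,S)\subseteq G(P,S')$.
\end{lem}

\begin{proof}
As in Proposition \ref{prop:split}, adding enough bullet votes for the members of $S$ to any profile makes all of $S$ win. So there is an $S$-variant $Q_0$ of $P$ with $S\subseteq W(Q_0)$. The only possible choice is $G(P,S)=W(Q_0)\setminus S$.

Given any $S$-variant $Q$, choose an $S$-variant $R$ which contains both $Q$ and $Q_0$ and has $S\subseteq W(R)$. By IWVB, $W(R)\setminus S$ lies in both $W(Q_0)$ and $W(Q)$. Comparing sizes gives $W(R)\setminus S=G(P,S)$, and so $G(P,S)\subseteq W(Q)$.

For the last claim, take an $S'$-variant $Q$ with $S'\subseteq W(Q)$. It is also an $S$-variant, so $G(P,S)\subseteq W(Q)\setminus S'=G(P,S')$.
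\end{proof}

Both impossibility proofs use the following arrangement. Choose positive integers $r$ and $\zeta$, and disjoint sets $T,Z\subseteq C$ with
\[|T|<k,\qquad |T|+|Z|=k+r.\]
Any further candidates will appear on no ballot. If the ballots of $P$ rank only members of $T$, let $\widehat P$ be $P$ together with $\zeta$ bullet votes for each member of $Z$. For $A\subseteq T$, put
\[E_P(A)=A\cap G(\widehat P,\,T\setminus A).\]
Thus $E_P(A)$ consists of the members of $A$ who still win when the rest of $T$ is given overwhelming support.

\begin{lem}\label{lem:E}
Let $P$ be such a profile and let $A\subseteq T$.
\begin{enumerate}
\item[(a)] $E_P(A)$ depends only on the ballots of $P$ which rank at least one member of $A$.
\item[(b)] If $B\subseteq A$, then $E_P(B)\subseteq E_P(A)$ and $|E_P(A)\setminus E_P(B)|\le|A\setminus B|$.
\end{enumerate}
Suppose also that $\lambda$ is a positive integer, that $f(c)\le\lambda$ in $P$ for all $c\in T$, and that
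\begin{equation}\label{eq:slack}
(\lambda-\zeta)|Z|+\sum_{c\in A}(\lambda-f(c))\ \ge\ r\lambda .
\end{equation}
\begin{enumerate}
\item[(c)] If $\lambda=\zeta$, then $|E_P(A)|\le|A|-r$.
\item[(d)] Suppose the method elects a member of $A$ in every nonempty profile with $n(A)\ge\alpha V/k$. If $n(A)\ge\alpha\lambda$ in $P$, then $E_P(A)\ne\emptyset$.
\end{enumerate}
If the method satisfies Droop PSC for $j=1$, then (c), and (d) with $\alpha=1$, hold as soon as the left side of \eqref{eq:slack} exceeds $(r-1)\lambda$.
\end{lem}

\begin{proof}
Changing ballots of $P$ which rank no member of $A$ produces a $(T\setminus A)$-variant of $\widehat P$. This gives (a).

For (b), Lemma \ref{lem:hidden} shows that $G(\widehat P,T\setminus A)$ is obtained from $G(\widehat P,T\setminus B)$ by adding $|A\setminus B|$ candidates. The intersections of these two sets with $T$ are $E_P(A)$ and $E_P(B)$.

For (c) and (d), add bullet votes to $\widehat P$ until each member of $T\setminus A$ has exactly $\lambda$ first-place votes. The number $V$ of ballots in the resulting profile $Q$ is $\lambda(k+r)$ minus the left side of \eqref{eq:slack}. Hence $V/k\le\lambda$, all of $T\setminus A$ wins, and $E_P(A)=A\cap W(Q)$. Part (d) follows. If $\lambda=\zeta$, then all of $Z$ wins as well. This accounts for $k+r-|A|$ seats and proves (c). Under the weaker inequality we have $V/(k+1)<\lambda$, and the same argument applies with Droop PSC.
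\end{proof}

In the language of matching theory \cite{HM}, part (b) says that the choice of losers $A\setminus E_P(A)$ is substitutable and obeys the law of aggregate demand. We now show that a proportional method cannot combine this with part (a).

\begin{thm}\label{thm:main}
(IWVB - PSC) Let $m\ge k+2$. If $k\ge153$, no voting method satisfies IWVB and Hare PSC. If $k\ge67$, no voting method satisfies IWVB and Droop PSC. Both statements hold even if ballots may rank at most two candidates and PSC is imposed only for $j=1$.
\end{thm}

\begin{proof}
Suppose such a method exists. Take $r=2$ and $\zeta=63$. In the Hare case let $|Z|=37$ and $t=15$, and in the Droop case let $|Z|=15$ and $t=7$. In both cases
\[|T|=k+2-|Z|\ \ge\ 2+4(2t-1).\]
For distinct $v_1,\dots,v_6\in T$, let the \emph{path} $(v_1,\dots,v_6)$ be the profile in Table \ref{tab:path}. Reversing the six candidates gives the same profile. Every profile below, including those built in the proofs of the lemmas, consists of ballots from paths and bullet votes.

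\begin{table}[h]
\centering
\begin{tabular}{c|c||c|c||c|c||c|c||c|c}
55&11&44&22&33&33&22&44&11&55\\
\hline\hline
$v_1$&$v_2$&$v_2$&$v_3$&$v_3$&$v_4$&$v_4$&$v_5$&$v_5$&$v_6$\\
\hline
$v_2$&$v_1$&$v_3$&$v_2$&$v_4$&$v_3$&$v_5$&$v_4$&$v_6$&$v_5$
\end{tabular}
\medskip
\caption{The path $(v_1,\dots,v_6)$. Each candidate has 55 first-place votes, and each consecutive pair has a solid coalition of 66 voters.}
\label{tab:path}
\end{table}

Given a path $P$ and two distinct candidates $u,v$ on it, write $u\to v$ if $v\in E_P(\{u,v\})$. Call $u$ and $v$ \emph{comparable} if $u\to v$ or $v\to u$.

\medskip
\emph{Step 1: consecutive candidates are comparable.} Apply Lemma \ref{lem:E}(d) to $A=\{v_i,v_{i+1}\}$ with $\lambda=66$ and $\alpha=1$. The left side of \eqref{eq:slack} is $3|Z|+22$. This is $133\ge2\cdot66$ in the Hare case and $67>66$ in the Droop case.

\medskip
\emph{Step 2: each path has a candidate $v$ with $u\to v$ for all five other candidates $u$.} If $v\in E_P(\{v\})$ for some $v$ on the path, this follows from Lemma \ref{lem:E}(b). Otherwise the same lemma gives $|E_P(A)|\le|A|-1$ for every nonempty set $A$ of candidates on the path. In particular, $u\to v$ and $v\to u$ never both hold.

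Let $u,v,w$ be distinct with $u\to v$, and suppose that $v\to w$ or $u\to w$. Then $E_P(\{u,v,w\})$ contains $v$ and $w$, so it equals $\{v,w\}$. By Lemma \ref{lem:E}(b), both $E_P(\{u,w\})$ and $E_P(\{v,w\})$ are nonempty subsets of $\{v,w\}$. The first fact shows that $\to$ is transitive. The second shows that if $u\to v$ and $u\to w$, then $v$ and $w$ are comparable.

Since $\to$ is a strict partial order, some $v$ has no outgoing arrow. Let $U=\{v\}\cup\{u:u\to v\}$. If $U$ is not the whole path, there are consecutive candidates $u\in U$ and $w\notin U$, and they are comparable by Step 1. If $w\to u$, then $w\to v$. If $u\to w$, then $u\ne v$, so $u\to v$. Hence $v$ and $w$ are comparable, and again $w\to v$. Both cases contradict $w\notin U$.

\medskip
\emph{Step 3: many disjoint beginnings work with the same end.} Call a sequence $(v_1,\dots,v_6)$ \emph{useful} if, in its path, $v_6\to v_i$ for some $i\le3$. By Step 2, every sequence or its reverse is useful, so at least half of all sequences are useful. We can therefore fix $v_5,v_6$ so that at least half of the ordered quadruples of distinct members of $T\setminus\{v_5,v_6\}$ complete them to a useful sequence.

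Choose $2t-1$ disjoint ordered quadruples from $T\setminus\{v_5,v_6\}$ uniformly at random. The expected number of useful completions among them is at least $t-\frac12$. Hence there exist $t$ disjoint quadruples which all give useful completions. From the $\ell$th of these, pick a candidate $x_\ell$ in one of the first three positions such that $v_6\to x_\ell$ in the corresponding path.

\medskip
\emph{Step 4: too many candidates win.} Let $P^*$ consist of the 66 ballots on $\{v_5,v_6\}$, together with the first six columns of Table \ref{tab:path} for each of the $t$ quadruples. The ballots which rank $x_\ell$ or $v_6$ are the same in $P^*$ as in the $\ell$th path. By Lemma \ref{lem:E}(a), $x_\ell\in E_{P^*}(\{v_6,x_\ell\})$. Put $A=\{v_6,x_1,\dots,x_t\}$. By Lemma \ref{lem:E}(b), $|E_{P^*}(A)|\ge t=|A|-1$.

On the other hand, no candidate has more than 55 first-place votes in $P^*$. With $\lambda=\zeta=63$, the left side of \eqref{eq:slack} is therefore at least $8(t+1)$. This is $128\ge2\cdot63$ in the Hare case and $64>63$ in the Droop case. Lemma \ref{lem:E}(c) gives $|E_{P^*}(A)|\le|A|-2$, a contradiction.
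\end{proof}

The first-place criterion alone is compatible with IWVB, as Proposition \ref{prop:average} will confirm. One might hope to keep both and still guarantee a seat to solid coalitions which exceed the quota by some large constant factor. No constant works for all $k$.

\begin{thm}\label{thm:unbounded}
(IWVB - large coalitions) For every positive integer $\alpha$ there are integers $k_0$ and $r$ such that the following holds for all $k\ge k_0$ and $m\ge k+r$. For every method satisfying IWVB and the first-place criterion, there are a nonempty profile and a set $X$ of $4\alpha$ candidates with
\[n(X)\ge\alpha V/k\qquad\text{and}\qquad W\cap X=\emptyset.\]
\end{thm}

\begin{proof}
Let $s=4\alpha$. A \emph{piece} in a linearly ordered set is a pair $p=(A,\mathcal H)$, where $A$ is a finite subset, possibly empty, and $\mathcal H$ is a family of $s$-element subsets. We require that each member of $\mathcal H$ meets $A$, and that no point lies in more than two members of $\mathcal H$. The \emph{size} of $p$ is $|A|$. Its \emph{labels} are the points of $A\cup\bigcup\mathcal H$, and there are at most $2s|A|$ of them. For $B\subseteq A$, the restriction $p|B$ consists of $B$ and the members of $\mathcal H$ which meet $B$. Unions of pieces are taken in each coordinate, and pieces are \emph{disjoint} if they share no label. Two pieces have the same \emph{type} if an order-preserving relabeling takes one to the other.

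Let $\tau$ be the number of types of size at most $s$, which is finite. Define
\[K_0=0,\qquad K_{i+1}=s(K_i+s),\qquad r=K_{s\tau}+1,\qquad N=2s^2(r+s).\]
These numbers depend only on $\alpha$. Every piece used in Steps 2 to 5 has size at most $s(r+s)$, and hence at most $N$ labels.

Suppose that the method elects a member of every $s$-element set $X$ with $n(X)\ge\alpha V/k$. We derive a contradiction for large $k$. Take $\zeta=3$, $|Z|=4r$, and $|T|=k-3r$, and fix a linear order on $T$. To a piece $p=(A,\mathcal H)$ in $T$ we associate a profile $P$ with one ballot for each pair $x\in X\in\mathcal H$. This ballot ranks $x$ first, followed by the rest of $X$ in increasing order. Thus $f(c)\le2$ for all $c\in T$, and $n(X)\ge s$ for all $X\in\mathcal H$. Writing $E(p)=E_P(A)$, we have:
\begin{enumerate}
\item[(i)] if $B\subseteq A$, then $E(p|B)\subseteq E(p)$ and $|E(p)\setminus E(p|B)|\le|A\setminus B|$;
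\item[(ii)] if $X\in\mathcal H$ and $X\subseteq A$, then $E(p)$ meets $X$;
\item[(iii)] if $|A|\ge3r$, then $|A\setminus E(p)|\ge r$.
\end{enumerate}
Here (i) follows from parts (a) and (b) of Lemma \ref{lem:E}. For (ii), apply part (d) to $X$ with $\lambda=4$, and then part (b). For (iii), apply part (c) with $\lambda=3$.

\medskip
\emph{Step 1: we may assume that $E$ depends only on types.} Identify each $N$-element subset of $T$ with $\{1,\dots,N\}$ in increasing order, and color it by the resulting function $E$ on the pieces it contains. The number of colors is bounded in terms of $\alpha$. By Ramsey's theorem \cite{R30}, once $k$ is large enough in terms of $\alpha$, there is a $2N$-element subset $T'\subseteq T$ all of whose $N$-element subsets have the same color.

Given a piece in $\mathbb Q$ with at most $N$ labels, embed it in the lower half of $T'$ preserving order, evaluate $E$, and pull the result back. The result is independent of the embedding, because any two images can be padded to $N$-element sets by the same points of the upper half. From now on we work in $\mathbb Q$. Properties (i) to (iii) still hold, and $E$ commutes with order-preserving relabelings.

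\medskip
\emph{Step 2: the influence of disjoint pieces.} For a piece $p=(A,\mathcal H)$ of size at most $s$ and for $K\le K_{s\tau+1}$, let $D_K(p)$ be the set of $x\in A$ such that $x\in E(p\cup u)$ for some piece $u$ which is disjoint from $p$ and has size at most $K$. Taking $u$ empty gives $E(p)\subseteq D_K(p)$. An order-preserving relabeling of $p$ extends to any finite set of further rational labels, so $D_K$ also commutes with such relabelings.

The sum of $|D_K(p)|$ over the $\tau$ types is nondecreasing in $K$ and lies between $0$ and $s\tau$. Hence $D_{K_i}=D_{K_{i+1}}$ for some $i\le s\tau$. Put $K=K_i$, so that $K<r$, and write
\begin{equation}\label{eq:stable}
D=D_K=D_{s(K+s)}.
\end{equation}

\medskip
\emph{Step 3: $D(p)=\emptyset$ whenever $p$ has size one.} Suppose that $p=(\{x\},\mathcal H)$ and $x\in E(p\cup u)$, where $u$ is disjoint from $p$ and has size at most $K$. Translate $p$ by $\varepsilon,2\varepsilon,\dots,3r\varepsilon$ for a small rational $\varepsilon>0$. The translates $p_1,\dots,p_{3r}$ are disjoint from each other and from $u$, and each $p_\ell\cup u$ is an order-preserving relabeling of $p\cup u$. By (i), all $3r$ translates of $x$ lie in $E(u\cup p_1\cup\dots\cup p_{3r})$. This union has size at most $3r+K<4r$, contradicting (iii).

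\medskip
\emph{Step 4: a position that works with every neighbor.} A \emph{star} with center $X$ is a piece
\[\big(B,\ \{X\}\cup\{H_x:x\in B\}\big)\]
in which $\emptyset\ne B\subseteq X$, the sets $H_x$ are pairwise disjoint, and $H_x\cap X=\{x\}$. Let $X$ and $H$ be $s$-element sets with $X\cap H=\{x\}$. Call $(X,x,H)$ \emph{good} if there is a star $p$ as above, with $x\in B$ and $H_x=H$, such that
\[D(p)\setminus\{x\}\ne\emptyset\qquad\text{and}\qquad D\big(p|(B\setminus\{x\})\big)=\emptyset.\]
Goodness is invariant under order-preserving relabelings. We claim that there is a position $\pi\in\{1,\dots,s\}$ such that $(X,x,H)$ is good whenever $x$ is the $\pi$th smallest member of $X$.

If not, fix $X$ and choose for each $x\in X$ a set $H_x$ such that $(X,x,H_x)$ is not good. Moving labels outside $X$ slightly, we can make the sets $H_x$ pairwise disjoint. They then define a star $p$ with $B=X$, and $D(p)\ne\emptyset$ by (ii). Let $B'\subseteq X$ be minimal with $D(p|B')\ne\emptyset$. By Step 3, $|B'|\ge2$. Choose $w\in D(p|B')$ and $x\in B'\setminus\{w\}$. The star $p|B'$ shows that $(X,x,H_x)$ is good, a contradiction.

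\medskip
\emph{Step 5: too many candidates win.} Take any $s$-element set $H=\{v_1,\dots,v_s\}$. For each $\ell$, choose an $s$-element set $X_\ell$ whose $\pi$th smallest member is $v_\ell$, with $X_\ell\cap H=\{v_\ell\}$. By Step 4 there is a star $p_\ell=(B_\ell,\mathcal H_\ell)$ showing that $(X_\ell,v_\ell,H)$ is good. So there are $w_\ell\in B_\ell\setminus\{v_\ell\}$ and a piece $u_\ell$, disjoint from $p_\ell$ and of size at most $K$, such that
\[w_\ell\in E(p_\ell\cup u_\ell)\qquad\text{and}\qquad D(p_\ell^-)=\emptyset,\quad\text{where } p_\ell^-=p_\ell|(B_\ell\setminus\{v_\ell\}).\]
Moving labels outside $H$ slightly, we arrange that the pieces $p_\ell\cup u_\ell$ share only the labels in $H$. Their union $p^*=(A,\mathcal H)$ is a piece, since $v_\ell$ lies only in the members $H$ and $X_\ell$ of $\mathcal H$. It has size at most $s(K+s)$, and $H\subseteq A$.

Each $p_\ell\cup u_\ell$ is a restriction of $p^*$, so $w_1,\dots,w_s\in E(p^*)$ by (i). By (ii), $E(p^*)$ also contains some $h\in H$. These $s+1$ labels are distinct.

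The restriction $p^*|(A\setminus H)$ is the union of the pairwise disjoint pieces $p_\ell^-$ and $u_\ell$. If $w_\ell$ belonged to $E(p^*|(A\setminus H))$, then \eqref{eq:stable} would give $w_\ell\in D(p_\ell^-)$, which is empty. Nor does $h$ belong to this set, as $h\notin A\setminus H$. Thus $E(p^*)\setminus E(p^*|(A\setminus H))$ has at least $s+1$ members. Since $|H|=s$, this contradicts (i).
\end{proof}

\section{Proportional Methods Satisfying Voter Bloc Criteria}\label{positive}

By Proposition \ref{prop:split}, Theorem \ref{thm:main} says that for large $k$ and $m\ge k+2$ a proportional method cannot satisfy both IWVB$_1$ and IWVB$^*$. We now use the methods of Section \ref{methods} to show that it can satisfy either one, together with ILVB, for all $k$ and $m$. The first proof uses the prefix network of \cite{HLMNS} and an exchange argument of a kind that is standard for network flows \cite{GP}.

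\begin{thm}\label{thm:delegate}
The delegate rule satisfies Droop PSC, ILVB, and IWVB$_1$, and it is committee monotone.
\end{thm}

\begin{proof}
Form a directed graph with a vertex $o$ and, for each nonempty $X\subseteq C$, two vertices joined by the \emph{$X$-arc} $X^-\to X^+$. Add the arcs $o\to\{c\}^-$ for $c\in C$, the arcs $X^+\to(X\cup\{c\})^-$ for $c\notin X$, and the \emph{return arc} $C^+\to o$. A \emph{circulation} is a nonnegative function on arcs with equal inflow and outflow at every vertex. We write $y(X)$ for the flow of $y$ on the $X$-arc.

Directed cycles correspond to complete rankings, and every integer circulation is a sum of directed cycles. Delegations are therefore represented by the integer circulations with $y(C)=k$ and $y(\{c\})\le1$ for all $c$. The value is a sum over arcs of concave functions of the flow, because $\varphi(n(X)/j)$ is nonincreasing in $j$.

We use the following fact. \emph{If $y,y'$ are circulations and $y'<y$ on an arc $e$, there is a simple cycle, allowed to traverse arcs in either direction, which traverses $e$ backward, has $y'>y$ on its forward arcs, and has $y'<y$ on its backward arcs.} To see this, reverse the arcs on which $y'-y$ is negative and decompose the circulation $|y'-y|$ into directed cycles. We identify the cycle with the vector $\gamma$ equal to $1$ on its forward arcs, $-1$ on its backward arcs, and $0$ elsewhere.

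Let $y$ be a best delegation for $(P,k)$, with committee $W$.

\medskip
\emph{Droop PSC.} Suppose $X$ satisfies \eqref{eq:violation}. Since $y(X)\le|W\cap X|$, the quotient $t=n(X)/(y(X)+1)$ exceeds $V/(k+1)$. Add to $y$ a ranking which begins with a member of $X\setminus W$, followed by the rest of $X$, and call the result $y^+$. Next, complete each ballot of $P$ arbitrarily and send $1/t$ units of flow around its cycle. This gives a circulation $z$ with $z(Y)\ge n(Y)/t$ for all $Y$, and with $z(C)=V/t<k+1=y^+(C)$.

Apply the fact to $y^+$ and $z$ at the $C$-arc. The cycle $\gamma$ leaves $o$ backward along the return arc, and enters $o$ backward along some arc $o\to\{c\}^-$. It uses no other arc at $o$, so it increases the flow on no singleton arc. On its backward arcs the integer $y^+$ exceeds $z\ge0$. Hence $y^++\gamma$ is a delegation of size $k$, and
\[(y^++\gamma)(Y)\ \ge\ \min\big(y^+(Y),\lfloor n(Y)/t\rfloor\big)\qquad\text{for all }Y.\]
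This delegation keeps every term of the double sum in $\val_P(y)$ whose quotient is at least $t$, and it gains a new term $\varphi(t)$ at $X$. It loses at most $km$ terms, each at most $4^{-m}\varphi(t)$ by \eqref{eq:gap}. It also loses less than $1=\varphi(0)\le4^{-m}\varphi(t)$ from the tie-breaking sum. Since $km+1<4^m$, its value exceeds that of $y$, a contradiction.

\medskip
\emph{ILVB.} Removing ballots which rank only losers lowers $n(X)$ only for sets disjoint from $W$, and these have $y(X)=0$. The value of $y$ is unchanged, and no other value increases.

\medskip
\emph{IWVB$_1$ and committee monotonicity.} Let $y'$ be a best delegation for $(P',k')$, with committee $W'$. We treat two cases together. In the first, $k'=k$ and $P'$ is obtained by removing bullet votes for some $a\in W$. In the second, $k'=k+1$ and $P'=P$. Suppose that $b\in W\setminus W'$, with $b\ne a$ in the first case.

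Apply the fact to $y$ and $y'$ at the $\{b\}$-arc. The cycle $\gamma$ enters $o$ from $\{b\}^-$. It cannot leave backward along the return arc, because $k'\ge k$. So it leaves along an arc $o\to\{c\}^-$ with $c\in W'\setminus W$. It uses neither the $C$-arc nor any singleton arc other than those of $b$ and $c$. In particular, each of its arcs contributes the same concave function to $\val_P$ as to $\val_{P'}$.

The circulations $y+\gamma$ and $y'-\gamma$ lie between $y$ and $y'$ on every arc, so they are delegations of sizes $k$ and $k'$. Concavity on each arc gives
\[\val_P(y+\gamma)-\val_P(y)\ \ge\ \val_{P'}(y')-\val_{P'}(y'-\gamma)\ \ge\ 0.\]
But the committee of $y+\gamma$ differs from $W$, so its value is strictly less than that of $y$. This contradiction proves both properties.
\end{proof}

\begin{thm}\label{thm:penalty}
The penalty rule satisfies Droop PSC, ILVB, and IWVB$^*$.
\end{thm}

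\begin{proof}
By Theorem \ref{thm:delegate}, some committee satisfies Droop PSC. Its penalty has fewer than $2^m$ terms, all with quotients at most $V/(k+1)$. A committee violating Droop PSC has a term with a larger quotient by \eqref{eq:violation}, and so has a larger penalty by \eqref{eq:gap}.

For ILVB, let $W=W(P)$ and let $W'$ be another committee. Removing ballots which rank only losers lowers $n(X)$ only for sets $X$ disjoint from $W$. Such a set contributes to $\pen_P(W)-\pen_P(W')$ either $\varphi(n(X))$, or $\varphi(n(X))-\varphi(n(X)/j)$ with $j=|W'\cap X|+1$. Both expressions are nondecreasing in $n(X)\ge0$. The difference of the penalties therefore does not increase, and the rule still prefers $W$ to $W'$.

For IWVB$^*$, removing ballots which rank only members of $S$ changes $n(X)$ only for $X\subseteq S$. Such sets do not occur in the penalty of a committee containing $S$. The rule thus orders the committees containing $S$ in the same way for $P$ and for $P'$. If both $W(P)$ and $W(P')$ contain $S$, they are equal.
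\end{proof}

The last method keeps full IWVB and guarantees PSC to those coalitions which are large enough to elect all of their candidates. This guarantee is known as weak PSC \cite{J16}, and it implies the first-place criterion.

\begin{prop}\label{prop:average}
The average support rule satisfies ILVB and IWVB, and it elects all of $X$ whenever $n(X)>|X|V/(k+1)$. If $m\le k+1$, it satisfies Droop PSC.
\end{prop}

\begin{proof}
Removing ballots which rank only members of $S$ raises no score and changes no score outside $S$. Every winner outside $S$ therefore remains a winner, which gives ILVB and IWVB.

Let $X_1,\dots,X_h$ be the sets with $n(X)>|X|V/(k+1)$, in order of nondecreasing size, and assume $h\ge1$. Put $q=\min_i n(X_i)/|X_i|$, so that $q>V/(k+1)$. Give each voter one unit of money. For $i=1,\dots,h$, let the solid coalition for $X_i$ pay $q$ for each member of $X_i$ not yet paid for. The prefixes of a ballot are nested, so all earlier payments by these voters were for members of $X_i$. They started with at least $q|X_i|$ and no candidate is paid for twice, so they can afford the payment. Hence $|X_1\cup\dots\cup X_h|\le V/q<k+1$. This union is exactly the set of candidates with score above $V/(k+1)$, so all of it wins.

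If $m\le k+1$, a set $X\not\subseteq W$ has $|W\cap X|+1=|X|$. By the previous paragraph it cannot satisfy \eqref{eq:violation}.
\end{proof}

\begin{cor}
If $k\le2$ or $m\le k+1$, some method satisfies Droop PSC, ILVB, and IWVB. If $k\ge153$, then for any choice of quota $q\in(\frac V{k+1},\frac Vk]$, a method satisfying $q$-PSC and IWVB exists if and only if $m\le k+1$. For Droop PSC the same equivalence holds for all $k\ge67$.
\end{cor}

\begin{proof}
For $k\le2$, IWVB coincides with IWVB$_1$, so Theorem \ref{thm:delegate} applies. The remaining claims combine Proposition \ref{prop:average} with Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{conclusion}

The three criteria of \cite{GJM} differ in how they interact with proportionality. ILVB and IWVB$^*$ can be satisfied together by a Droop proportional method for every number of seats. IWVB cannot be satisfied by any Hare proportional method that is defined for all numbers of seats and candidates. Together with \cite{ALPPR}, this settles both halves of the conjecture in \cite{GJM}.

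Our results leave open the committee sizes $3\le k\le66$ for Droop PSC and $3\le k\le152$ for Hare PSC, when $m\ge k+2$. The cases $k=3$ and $k=4$ are of particular interest, since they cover most Scottish local elections. The bound $k_0$ in Theorem \ref{thm:unbounded} comes from Ramsey's theorem, and we do not know how quickly the size of an excluded coalition must grow with $k$. That theorem also relies on the exact first-place criterion. It remains open whether IWVB permits a constant-factor version of PSC in which the quota is raised for individual candidates as well.

\end{document}
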